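# Moser's cube problem and the number of cutting-plane rounds that it takes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f(n)$ be the largest size of a subset of $\{0,1,2\}^n$ with no three collinear points. Chvátal derived $f(3)\le16$ by rounding linear inequalities, and suggested that the technique might prove $f(n)=o(3^n)$. We ask what density $r$ rounds of the technique can certify when the dimension is unlimited. For large $r$, the answer lies between $(1-o(1))/\log_2 r$ and $(\log r)^{-c/\log\log\log r}$, where $c>0$ is an absolute constant. The upper estimate rests on our main theorem: $f(n)\le 3^n n^{-c/\log\log n}$ for all large $n$. No such bound can hold for sets that avoid only combinatorial lines. It follows that, for large $n$, the rank of Moser's problem is at least $\exp(n^{c/\log\log n})$.

## 1. Combinatorial lines and geometric lines

Three distinct points of $\{0,1,2\}^n$ form a *combinatorial line* if, in a suitable order, each coordinate is constant or reads $0,1,2$. They form a *geometric line* if the reading $2,1,0$ is allowed as well. The geometric lines are exactly the collinear triples. Let $f^*(n)$ and $f(n)$ be the largest sizes of sets containing no line of the first and of the second kind, respectively. We begin by comparing two known estimates. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

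**Theorem 1.1** (Bhangale, Khot, Liu and Minzer [2]). *For large $n$, $f^*(n)\le 3^n(\log\log\log\log n)^{-c}$.*

**Theorem 1.2** (Polymath [15]). *For large $n$, $f^*(n)\ge 3^n\exp(-C\sqrt{\log n})$.*

Since $f\le f^*$, the first theorem bounds $f$ too, and it is the best such bound that we have found in the literature. It sharpens the results of [9, 14], which settle Moser's conjecture $f(n)=o(3^n)$. The second theorem says nothing about $f$, for which the constructions of [5, 15] have size of order $3^n/\sqrt n$. It does limit what can be proved by way of combinatorial lines, and it is remarked in [15] that no other way to Moser's conjecture was known.

Chvátal [6, Example 5.2] proposed another way. Maximize $\sum x_v$ over the points $v$ of the cube, subject to

$$0\le x_v\le1,\qquad x_u+x_v+x_w\le2\quad(u,v,w\text{ collinear}).\tag{1.1}$$

One *round* adjoins every nonnegative combination of the current inequalities that has integer coefficients, with its right-hand side rounded down. Let $z(r,n)$ be the maximum after $r$ rounds. The *rank* of the problem is the least $r$ with $z(r,n)=f(n)$. Cutting the cube into three slices gives $z(r,n+1)\le3z(r,n)$, so

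$$z(r)=\lim_{n\to\infty}3^{-n}z(r,n)$$

exists. Our question is how fast $z(r)$ tends to zero. The answer requires a new estimate for $f$.

**Theorem 1.3.** *For all large $n$, $f(n)\le3^n\,n^{-c/\log\log n}$.*

**Theorem 1.4.** *For all large $r$,*
$$\frac{1-o(1)}{\log_2r}\le z(r)\le(\log r)^{-c/\log\log\log r}.$$

**Corollary 1.5.** *For all large $n$, the rank of* (1.1) *is at least $\exp(n^{c/\log\log n})$.*

Theorems 1.2 and 1.3 show that $f(n)/f^*(n)\to0$, so the two kinds of lines behave differently. We do not obtain a saving of a fixed power of $n$.

The proof of Theorem 1.3 takes up Sections 2–6, and several of its ideas come from earlier work.

- Product functions, random restrictions and the grouping of coordinates are used in [2].
- Averaging over layers is used in [14].
- Matching the cost of a density increment to its size goes back to Heath-Brown [12] and Szemerédi [19].
- The minimax construction of bounded models comes from [10, 17].
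- Our sampling steps resemble those of Croot and Sisask [8].

Other sources are named where they are used.

## 2. Alphabets and random configurations

An *alphabet* is a finite set $\Omega$ with an involution $\omega\mapsto\bar\omega$ and an invariant probability measure $\mu$ of full support. A *configuration* is a finite multiset of letters, whose members are treated as distinguishable points. We write $x+y$ for the union and $\bar x$ for the image under the involution. The *support* $[x]$ is the multiset of orbits of the points of $x$.

A *signing* of $x$ replaces some of its points by their images. For two signings $x,x'$ of the same configuration, $x\wedge x'$ is the part on which they make the same choice. The average of a function $\varphi$ over all signings is denoted by $\varphi^\circ$.

Let $\Pi(t)$ consist of a Poisson number, with mean $t$, of independent letters with law $\mu$. Independent copies of $\Pi(s)$ and $\Pi(t)$ add up to $\Pi(s+t)$.

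A zero-one function $\varphi$ on configurations is *free* if $\varphi(y)\varphi(y+d)\varphi(y+\bar d)=0$ whenever $d$ is nonempty. Set

$$J(\varphi,T)=\frac1T\int_0^T\mathbb E\,\varphi^\circ(\Pi(t))^2\,dt,\qquad M(T)=\sup J(\varphi,T),$$

where the supremum is over all alphabets and all free functions.

**Theorem 2.1.** *For all large $T$, $M(T)\le T^{-c/\log\log T}$.*

**Proof of Theorem 1.3 from Theorem 2.1.** Let $A\subset\{-1,0,1\}^n$ have density $\delta$ and no collinear triple. For a point $z$ with at least $n/4$ zeros, take the uniform alphabet $\{\pm e_i:z_i=0\}$. Put $\varphi_z(x)=1$ if the points of $x$ lie in distinct coordinates and $z+\sum x\in A$, and $\varphi_z(x)=0$ otherwise. Then $\varphi_z$ is free.

Let $z$ be uniform, and change one random zero into a random sign. The density of the resulting law, at a point with $\zeta$ zeros, is $(n-\zeta)/(2\zeta+2)$. Hence this step changes the law by $O(n^{-1/2})$ in total variation.

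For $t\le T=n^{1/4}$, the configuration $\Pi(t)$ repeats a coordinate with probability $O(n^{-1/2})$. Therefore $\mathbb E\varphi_z(\Pi(t))\ge\delta-O(n^{-1/4})$. By the Cauchy–Schwarz inequality, $\delta\le M(T)^{1/2}+O(n^{-1/4})$. ∎

A *block alphabet* over $\Omega$ is an alphabet $\Omega'$ whose letters, called blocks, are nonempty configurations over $\Omega$, with the involution $x\mapsto\bar x$. Its Poisson configurations are denoted by $\Pi'(t)$, and are identified with the unions of their blocks when this is convenient. If $\varphi$ is free and $y$ is fixed, then $w\mapsto\varphi(y+w)$ is free over $\Omega'$. We write $\varphi^\flat$ for its average over the signings of whole blocks.

**Lemma 2.2.** *Let $\varphi$ be free, and fix $y$ and $\Omega'$. Let $\tau$ be uniform on $[0,T]$ and let $w\sim\Pi'(\tau)$. Then each of $(\varphi^\flat)^2$, $(\varphi^\circ)^2$ and $\varphi\varphi^\circ$, evaluated at $y+w$, has mean at most $M(T)$.*

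**Proof.** The first bound is the definition of $M$. For the second, sign every point of $y+w$ at random. The new blocks form a Poisson configuration over another block alphabet, and $\varphi^\circ$ is the conditional mean of the corresponding $\varphi^\flat$. Now apply Jensen's inequality. Finally, $\mathbb E\varphi\varphi^\circ=\mathbb E\varphi^\flat\varphi^\circ$, and Cauchy–Schwarz gives the third bound. ∎

We shall also need three variance estimates.

**Lemma 2.3.** *Let $|H|\le1$.*

(i) *If $w\sim\Pi(\tau)$ and $d\sim\Pi(\sigma)$ are independent, then $\operatorname{Var}_w\mathbb E_dH(w+d)\le2\tau/(\sigma+\tau)$.*

(ii) *Give the points of a configuration independent, identically distributed pairs of marks $(I,I')$, where $I'\in\{0,1\}$ and $\operatorname{Var}\mathbb E[I'\mid I]\le\kappa\operatorname{Var}I'$. If $H$ depends on the marks $I'$, then its conditional mean given the marks $I$ has variance at most $\kappa$.*

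(iii) *Let $x\sim\Pi(\alpha)$, let $x'$ be a random signing of $x$, and let $u\sim\Pi(\beta)$ be independent of both. Then $\mathbb E_x\operatorname{Var}_u\mathbb E_{x'}H(x\wedge x'+u)\le4\beta/\alpha$.*

**Proof.** (i) The configuration $\Pi(\sigma+\tau)$ contains $\lfloor(\sigma+\tau)/\tau\rfloor$ independent copies of $w$. The centred conditional means of $H$ given these copies are orthogonal.

(ii) We may assume $\kappa\le1$. Expand $H$ in products of the normalized, centred marks $I'$. Conditioning keeps these products orthogonal, and multiplies the squared norm of a product of $j$ marks by at most $\kappa^j$.

(iii) Let $u'$ be another copy of $u$, and condition on $x+u+u'$. Let $I$ record the part containing a point, and let $I'$ record membership in $x\wedge x'+u$. Then (ii) applies with $\kappa=2\beta/(\alpha+2\beta)$. So $\mathbb E_{x'}H(x\wedge x'+u)$ is within $\sqrt\kappa$, in $L^2$, of a function of $x+u+u'$. The same function serves when $u$ and $u'$ are exchanged, and the bound follows. ∎

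## 3. Product functions

The complex space $\mathcal H=L^2(\Pi(\gamma))$ is the tensor product, over the orbits $o$, of the spaces $\mathcal H_o$ of functions of the part of a configuration lying in $o$. A *product function* is a unit vector $\chi=\bigotimes_o\chi_o$.

Let $Q$ be the projection of $\mathcal H\otimes\mathcal H$ onto the vectors that are invariant, for every $o$, under exchanging the two copies of $\mathcal H_o$. Note that $Q$ fixes every function of the form $F(a+a')$. For a unit vector $u$, put $q(u)=1-\|Q(u\otimes u)\|^2$.

The next lemma is the soundness of the product test of Harrow and Montanaro [11]. Its proof follows Soleimanifar and Wright [18].

**Lemma 3.1.** *For every unit vector $u$, some product function $\chi$ satisfies $|\langle u,\chi\rangle|^4\ge1-4q(u)$.*

**Proof.** We use induction on the number of factors, one factor being trivial. Take a Schmidt decomposition $u=\sum\sqrt{\lambda_i}\,a_i\otimes u_i$ across the first factor, with $\lambda_1$ largest. Symmetrizing this factor loses $\frac12(1-\sum\lambda_i^2)\ge\frac14(1-\lambda_1^2)$ of the squared norm of $u\otimes u$. Symmetrizing the others loses a further $\lambda_1^2q(u_1)$ in the component along $a_1\otimes a_1$. Thus $4q(u)\ge1-\lambda_1^2(1-4q(u_1))$. Take $\chi=a_1\otimes\chi_1$, where $\chi_1$ serves for $u_1$. ∎

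We quote a version of the quantum de Finetti theorem of [4]. In this section, $\|\cdot\|_1$ is the trace norm.

**Theorem 3.2** (Lewin, Nam and Rougerie [13, Lemma 3]). *Let $F\in\mathcal H^{\otimes m}$ be a symmetric tensor of norm at most one, and let $\Gamma_2$ be the partial trace of $|F\rangle\langle F|$ over all but two factors. Let $P$ be the orthogonal projection onto a subspace of dimension at most $k$. Then some positive measure $\nu$ on the unit sphere of this subspace satisfies*
$$\Big\|P^{\otimes2}\Gamma_2P^{\otimes2}-\int|u\otimes u\rangle\langle u\otimes u|\,d\nu\Big\|_1\le 8k/m.$$

**Lemma 3.3.** *Let $|F|\le1$, let $m\ge2$, and let $a\sim\Pi(\gamma)$ and $v\sim\Pi((m-1)\gamma)$ be independent. Suppose that an orthogonal projection $P$ of rank at most $k$ satisfies $\mathbb E_v\|(1-P)F(\cdot+v)\|^2\le\xi$. Then there are a random product function $\chi$ and functions $c_\chi$, with $\mathbb E|c_\chi(v)|^2\le2k$, such that*
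$$\|F(a+v)-\mathbb E_\chi\,\chi(a)c_\chi(v)\|_2=O\big((\xi+k/m)^{1/8}\big).$$

**Proof.** Apply Theorem 3.2 to $F(a_1+\dots+a_m)$. The mixture so obtained is within $\Delta=2\sqrt{2\xi}+8k/m$ of $\Gamma_2$. We may assume $\Delta\le1$, so that $\nu$ has mass at most two. By Carathéodory's theorem, we may take $\nu$ finitely supported.

Since $Q\Gamma_2=\Gamma_2$, we have $\int q(u)\,d\nu\le\Delta$. Replace each $u$ by the product function from Lemma 3.1, and take one more partial trace. The one-factor operator $\Gamma_1$ then satisfies
$$\|\Gamma_1-\Sigma\|_1=O(\Delta^{1/2}),\qquad\Sigma=\int|\chi\rangle\langle\chi|\,d\nu.$$
The Powers–Størmer inequality [16] gives $\|\Gamma_1^{1/2}-\Sigma^{1/2}\|_{HS}^2\le\|\Gamma_1-\Sigma\|_1$.

Regard $F(a+v)$ as the kernel of an operator $F$ with $FF^*=\Gamma_1$. Its best approximation of rank at most $k$ is within $\sqrt\xi$ in Hilbert–Schmidt norm. That approximation has the form $\Gamma_1^{1/2}U$, where $U$ is a contraction of rank at most $k$.

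Define $B:L^2(\nu)\to\mathcal H$ by $Bc=\int c(\chi)\chi\,d\nu$. As $BB^*=\Sigma$, we have $\Sigma^{1/2}=BW$ for a contraction $W$. Hence $F$ is within $\sqrt\xi+O(\Delta^{1/4})$ of $BWU$, and $\|WU\|_{HS}^2\le k$. Take the kernel of $WU$ for $c_\chi(v)$, and normalize $\nu$. ∎

## 4. Approximation by characters

In this section $t$ is large, the involution has no fixed point, and $\mu(\omega)\le t^{-3}$ for all $\omega$. Let $s$ be any random variable with values in $[t/100,\,99t/100]$. Given $s$, let $y\sim\Pi(s)$ and $d\sim\Pi(t-s)$ be independent. For real functions $g,h,h'$, put

$$G_gh(x)=\mathbb E\,[g(s,y)h(y+\bar d)\mid y+d=x],\qquad\Phi_{h,h'}(s,y)=\mathbb E_d\,h'(y+d)h(y+\bar d).$$

Then $\langle h',G_gh\rangle=\langle h,G_gh'\rangle=\langle g,\Phi_{h,h'}\rangle$. Let $\mathcal D$ be the convex hull of the functions $\Phi_{h,h'}$ with $|h|,|h'|\le1$, and put $\|g\|_*=\sup_{\Phi\in\mathcal D}\langle g,\Phi\rangle$.

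Set $N=\lceil t^4\rceil$. A *frequency* is a map $\theta:\Omega\to[-1,1]\cap N^{-1}\mathbb Z$ with $\theta(\bar\omega)=-\theta(\omega)$. It extends to configurations by summation. We write $e(u)=\exp(2\pi iu)$.

In each of the next two theorems, $0<\varepsilon<\frac12$ and $R=\lceil\varepsilon^{-C}\rceil\le t$ for a suitable absolute constant $C$. In their proofs it is enough to reach an error $O(\varepsilon)$.

**Theorem 4.1.** *Let $|g|\le1$ and $0<\tau\le t/R$. One can couple $b\sim\Pi(t-\tau)$ with frequencies $\theta=(\theta_1,\dots,\theta_R)$ so that the following holds. If $w\sim\Pi(\tau)$ is independent of $(b,\theta)$ and $|h|\le1$, then there are coefficients $c_j=c_j(b,\theta,[w])$, of modulus at most one, with*
$$\mathbb E\Big|G_gh(b+w)-\sum_jc_j\,e(\theta_j(w))\Big|\le\varepsilon.$$

**Proof.** Put $k=\lceil\varepsilon^{-40}\rceil$, $m=k^2$, $\alpha=t/100$ and $\gamma=\alpha/m^2$. Condition on $s$ for the time being, and omit it from $g$. Take independent configurations
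$$y_0\sim\Pi(s-\tfrac\alpha2-m\gamma),\qquad x_1\sim\Pi(\alpha),\qquad v\sim\Pi((m-1)\gamma),$$
$$x_2\sim\Pi(2\gamma-\tau),\qquad d_0\sim\Pi(t-s-\tfrac\alpha2-\gamma),$$
and let $b$ be their union. Let $x_1',x_2',w'$ be random signings of $x_1,x_2,w$. Put
$$a=x_2\wedge x_2'+w\wedge w',\qquad y=y_0+v+x_1\wedge x_1'+a,$$
and let $d$ be the rest of $b+w$. Then $a\sim\Pi(\gamma)$, the pair $(y,d)$ has the required law, and
$$y+\bar d=y_0+v+\bar d_0+x_1'+x_2'+w'.$$

Apply Lemma 2.3(ii), with marks recording membership in $w$ and in $y$. Here $\kappa=O(\tau/t)$. So it is enough to approximate $\mathbb E[g(y)h(y+\bar d)\mid b,w]$.

Given $y_0$ and $[x_1]$, let $A_u$ be the symmetric operator on functions of the signings of $x_1$ whose kernel is $g(y_0+u+x_1\wedge x_1')$.

**Claim.** *Given $y_0$ and $[x_1]$, there are a random product function $\chi$ and operators $M_\chi(v)$ such that*
$$\mathbb E\,\|A_{a+v}-\mathbb E_\chi\chi(a)M_\chi(v)\|=O(\varepsilon),\qquad\mathbb E\|M_\chi(v)\|^2\le\Lambda:=2k\varepsilon^{-8}.$$
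*The outer expectations include $y_0$ and $[x_1]$.*

**Proof of the Claim.** Let $u=a+v\sim\Pi(m\gamma)$. The kernel of $A_u^2$ at $(x_1,x_1'')$ is
$$\mathbb E_{x_1'}\,g(y_0+u+x_1\wedge x_1')\,g(y_0+u+x_1''\wedge x_1').$$
The part $x_1\wedge x_1''\sim\Pi(\alpha/2)$ is independent of the part where the two signings differ. The same random half of it enters both factors, together with $u$. Lemma 2.3(iii) therefore gives
$$\mathbb E\|A_u^2-\mathbb E_uA_u^2\|_{HS}^2\le8/m.$$

The positive operator $\mathbb E_uA_u^2$ has trace at most one. Let $e_1,\dots,e_r$ be orthonormal real eigenvectors for its eigenvalues above $\varepsilon^2$, and let $E$ project onto their span. Then $r\le\varepsilon^{-2}$, and
$$\|A_u(1-E)\|^2\le\varepsilon^2+\|A_u^2-\mathbb E_uA_u^2\|.$$
Hence $\mathbb E\|A_u-EA_uE\|=O(\varepsilon)$.

It remains to treat the entries $F_{ij}(u)=\langle e_i,A_ue_j\rangle$, which are bounded by one. Let $H_v$ be the operator from functions of $(x_1,x_1')$ to functions of $a$ with kernel $g(y_0+v+a+x_1\wedge x_1')$. Then $F_{ij}(\cdot+v)=H_v(e_i\otimes e_j)$. Lemma 2.3(iii), applied to each entry of $H_vH_v^*$, gives
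$$\mathbb E\|H_vH_v^*-\mathbb E_vH_vH_v^*\|_{HS}^2\le4/m.$$
Let $P$ be the spectral projection of $\mathbb E_vH_vH_v^*$ for the eigenvalues above $1/k$. Its rank is at most $k$, and
$$\|(1-P)F_{ij}(\cdot+v)\|^2\le1/k+\|H_vH_v^*-\mathbb E_vH_vH_v^*\|.$$
The right-hand side has mean at most $3/k$.

So Lemma 3.3 approximates each of the $r^2\le\varepsilon^{-4}$ entries with mean error $O(k^{-1/8})=O(\varepsilon^5)$. Choose $(i,j)$ uniformly, draw $\chi$ for that entry, and put $M_\chi(v)=r^2c_\chi(v)\,e_i\otimes e_j$. The Claim follows.

The support of $x_2+w$ repeats an orbit with probability $O(1/t)$. We discard this event, and set all terms below equal to zero on it. By the Claim, our conditional mean is within $O(\varepsilon)$, in $L^1$, of $\mathbb E[Y\mid b,w]$, where
$$Y=\mathbb E_{x_2',w'}\ \chi(x_2\wedge x_2'+w\wedge w')\,\big(M_\chi(v)h_{x_2',w'}\big)(x_1)$$
and $h_{x_2',w'}(x_1')=h(y+\bar d)$.

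As a function of the signs of $x_2+w$, the variable $Y$ is the image of a function under the operator $\mathcal K$ with kernel $\chi(x\wedge x')$. The mean square of that function, averaged over the signs of $x_1$, is at most $\|M_\chi(v)\|^2$. Moreover $\mathbb E\|\mathcal K\|_{HS}^2\le1$.

Because $\chi$ is a product function, $\mathcal K$ is a scalar multiple of $\bigotimes K_o$, taken over the orbits in $[x_2+w]$. Here $K_o$ is a $2\times2$ kernel of Hilbert–Schmidt norm one that depends only on $\chi$ and $o$.

For an operator $K$, let $\Theta(K)$ be the mean modulus of the kernel of $KK^*$. Then
$$\|K\|_{2\to1}^2\le\Theta(K)\le\|K\|_{HS}^2,$$
and $\Theta$ is multiplicative under tensor products. Write $\Theta(K_o)=1-a_o$. Choose a real number $\theta_o$ so that the vector $(e(\theta_o),e(-\theta_o))$ matches the phase of the off-diagonal entry of $K_oK_o^*$. The projection $\pi_o$ onto this vector satisfies $\|\pi_oK_o\|_{HS}^2=1-a_o$. With $\pi=\bigotimes_{o\in[w]}\pi_o$, we obtain
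$$\|(1-\pi)\mathcal K\|_{2\to1}^2\le\|\mathcal K\|_{HS}^2\prod_{o\in[x_2]}(1-a_o)\sum_{o\in[w]}a_o.$$

Given $[x_2+w]$, its orbits fall into $[w]$ independently with probability $\kappa=\tau/(2\gamma)$. So the factor after $\|\mathcal K\|^2_{HS}$ has mean
$$\kappa\sum_oa_o\prod_{o'\ne o}\big(1-(1-\kappa)a_{o'}\big)\le\frac\kappa{1-\kappa}.$$
For a large enough $C$, it follows that $\mathbb E|Y-\pi Y|=O(\sqrt{\kappa\Lambda})=O(\varepsilon)$. Also $\mathbb E|\pi Y|^2\le\Lambda$.

The numbers $\pm\theta_o$ define an odd function $\theta$ on $\Omega$, determined by $\chi$. We have $\pi Y=c\,e(\theta(w))$, where $c$ depends only on $[w]$ and on $\zeta=(s,y_0,x_1,v,x_2,d_0,\chi)$.

Now release $s$, and take $R$ conditionally independent copies of $\zeta$ given $b$. The average of the corresponding terms is within $\sqrt{\Lambda/R}$ of $\mathbb E[\pi Y\mid b,w]$. Dropping the terms with $|c|>R$ costs at most $\Lambda/R$. Reducing each $\theta$ modulo one and rounding it to a frequency costs $O(Rt/N)$. Finally, average the coefficients over all the randomness except $b$, the frequencies and $[w]$. ∎

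The point of the next theorem is that one approximation serves all values of $\tau$, with coefficients that do not depend on $[w]$.

**Theorem 4.2.** *Suppose that $s=s_0+\tau$, where $s_0$ and $\tau$ are independent and nonnegative, and $\tau\le t/R$. Let $b\sim\Pi(s_0)$, $w\sim\Pi(\tau)$ and $\Phi\in\mathcal D$. One can couple $(s_0,b)$ with frequencies $\theta_1,\dots,\theta_R$, independently of $(\tau,w)$, so that*
$$\mathbb E\Big|\Phi(s,b+w)-\sum_jc_j\,e(\theta_j(w))\Big|\le\varepsilon$$
*for some coefficients $c_j=c_j(s_0,b,\theta)$ of modulus at most one.*

**Proof.** First let $\Phi=\Phi_{h,h'}$. Start with $h_0=h$. While $\|\Phi_{h_i,h'}\|_1>\varepsilon$, put
$$g_i=\operatorname{sign}\Phi_{h_i,h'},\qquad h_{i+1}=h_i-\varepsilon G_{g_i}h'.$$
Each step lowers $\|h_i\|_2^2$ by at least $\varepsilon^2$. So $\Phi$ is within $\varepsilon$, in $L^1$, of $\Phi_{F,h'}$, where $F=\varepsilon^{-1}G_gh'$ for some $|g|\le1$.

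Apply Theorem 4.1 to $G_gh'$ with accuracy $\varepsilon^2$. Let $R_1$ be the number of terms, and take $\tau_1=t/R_1$ for the parameter of the small part. Split $d=d_0+d_1$, where $d_0\sim\Pi(t-s_0-\tau_1)$ and $d_1\sim\Pi(\tau_1-\tau)$. Then $y+\bar d$ is the union of the large part $b+\bar d_0$ and the small part $w+\bar d_1$. We have
$$[w+\bar d_1]=[w+d_1],\qquad\theta_j(w+\bar d_1)=2\theta_j(w)-\theta_j(w+d_1).$$
Hence $\Phi(s,b+w)$ is within $2\varepsilon$, in $L^1$, of
$$\varepsilon^{-1}\,\mathbb E_{d_0,\theta}\sum_je(2\theta_j(w))\,\mathbb E_{d_1}H_j(w+d_1),$$
where
$$H_j(u)=h'(b+d_0+u)\,c_j(b+\bar d_0,\theta,[u])\,e(-\theta_j(u)).$$

By Lemma 2.3(i), replacing the inner mean by $\mathbb EH_j(\Pi(\tau_1))$ costs at most $\varepsilon^{-1}R_1\sqrt{2\tau/\tau_1}\le\varepsilon$. The new coefficient does not involve $(\tau,w)$.

Replace the mean over $(d_0,\theta)$ by an average of $\lceil R_1^2\varepsilon^{-4}\rceil$ independent samples, given $(s_0,b)$. This costs another $\varepsilon$. For a convex combination of functions $\Phi_{h,h'}$, let each sample first choose its own pair $(h,h')$. Reduce the $2\theta_j$ modulo one, and average the coefficients as before. ∎

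The operator $G_g$ acts on each support $S=[x]$ separately. We write $\|\cdot\|_S$ for the $L^2\to L^2$ norm under the conditional law given $S$.

**Lemma 4.3.** *Let $P$ be zero, or a conditional expectation, on an extension of the probability space, onto a $\sigma$-field that determines $[x]$. Suppose that $|g|\le B$ and that $\mathbb E|(1-P)G_gh|\le\varepsilon B$ whenever $|h|\le1$. Then $\mathbb E_S\|(1-P)G_g\|_S=O(\varepsilon^{1/100}B)$.*

**Proof.** On each support, $G_1$ is an average of noise operators whose correlations $2s/t-1$ have modulus at most $0.98$. By hypercontractivity [3], it is a contraction from $L^q$ to $L^{q'}$, where $q=1.98$ and $q'$ is the conjugate exponent. Since $|G_gh|\le BG_1|h|$, the operator $(1-P)G_g$ has norm at most $2B$ between these spaces.

Its $L^\infty\to L^1$ norm has mean $O(\varepsilon B)$, because $h$ can be chosen on each support separately. The Riesz–Thorin theorem and Jensen's inequality finish the proof. ∎

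## 5. Neutral blocks

We next group letters into blocks on which given frequencies vanish, while hardly disturbing the Poisson law.

**Lemma 5.1.** *Let $\theta:\Omega\to\{-N,\dots,N\}^R$ be odd, let $p\ge2$ and $0<\eta<1$, and suppose that*
$$\sigma_0\ge Z:=\big(2pR\log(2N)\log(2\sigma_0)/\eta\big)^C,$$
*where $\sigma_0\ge2$ and $C$ is a suitable absolute constant. Then there are a block alphabet, with $\theta=0$ on every block, and a number $\lambda\in[1/Z,1]$ with the following property. Whenever $\sigma\ge\sigma_0$, $0\le\tau\le\sigma_0/Z$ and $0\le H\le1$, the numbers*
$$e^{-p}+\mathbb EH(\Pi(\sigma+\tau))\qquad\text{and}\qquad e^{-p}+\mathbb EH(\Pi(\sigma)+\Pi'(\lambda\tau))$$
*are within a factor $1+\eta$ of each other.*

**Proof.** Let $k$ be the least positive integer with $2^k>(2kN+1)^R$. We first construct one random block from an invariant probability measure $\nu$. The device is the spread link of [1].

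Draw $k$ independent letters from $\nu$, and condition on the most likely value of their $\theta$-sum. This event has probability above $2^{-k}$. Choose a largest set $I$ of positions with values whose conditional probability is positive and at least $2^{|I|}$ times their original probability. Then $|I|<k$. Condition on these values too. By maximality, any $j$ of the remaining letters have joint law at most $2^j\nu^j$.

Let $a,a'$ be independent copies of the remaining letters, and take the block $a+\bar a'$. It has $\theta$-sum zero and an invariant law. Its size $l$ lies between $2$ and $2k$, and any $j$ of its points have joint law at most $2^j\nu^j$.

Now proceed in stages. At each stage a measure $m\nu\le\mu$ is still unused, beginning with $\mu$ itself. Supply the block for $\nu$ at rate $m/(2l)$. This uses a part of $m\nu$ of mass exactly $m/2$. Continue as long as $m\sigma_0\ge Y$, where $Y=C'p^4k^3$ and $C'$ is a large constant. The total rate $\lambda$ lies between $1/(4k)$ and $1$, and the normalized rates define the block alphabet.

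To compare the two laws, take $X\sim\Pi(\sigma')$ with $\sigma'\ge\sigma_0$, and put
$$h_j(\omega_1,\dots,\omega_j)=\sum_{I\subset\{1,\dots,j\}}(-1)^{j-|I|}\,\mathbb EH\Big(X+\sum_{i\in I}\omega_i\Big).$$
Let $q=p/(p-1)$. If $m\nu\le\mu$ and $\alpha=m\sigma_0/j\ge1$, then
$$\|h_j\|_{L^q(\nu^j)}\le(Cp^2\alpha^{-1/2})^j\,\|H(X)\|_q.\tag{5.1}$$

Indeed, $X$ contains $j$ independent Poisson configurations $X_i$ of intensity $\alpha\nu$. For one of them, the adjoint of the map $H\mapsto h_1$ is
$$\phi\mapsto\alpha^{-1}\sum_{\omega\in X_i}\phi(\omega)-\int\phi\,d\nu.$$
Split $X_i$ into $\lceil\alpha\rceil$ independent parts of equal intensity. The sum over one part has $L^p$ norm $O(p)\|\phi\|_p$. By the Marcinkiewicz–Zygmund inequality, the adjoint has $L^p$ norm at most $Cp^2\alpha^{-1/2}$. Applying the dual bound in each of the $j$ variables gives (5.1).

Set $W(u)=\mathbb EH(\Pi(\sigma+u)+\Pi'(\lambda(\tau-u)))$. Its derivative is the effect of adding letters at rate $\mu$, less the effect of adding blocks at their rates. Condition on the blocks already present. The effect of a new block is the sum of the $h_j$ over its nonempty subsets.

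The terms with $j=1$ cancel, except for the measure left unused at the end. By (5.1), that measure contributes at most $(Y/\sigma_0)\|H\|_q$. At each stage, the terms with $j\ge2$ contribute at most
$$\frac m{2l}\sum_{j\ge2}\binom lj2^j\Big(Cp^2\sqrt{l/(m\sigma_0)}\Big)^j\|H\|_q\le\frac Y{\sigma_0}\|H\|_q.$$
There are at most $\log_2\sigma_0$ stages. The mean of $\|H\|_q$ is at most $W^{1-1/p}\le e\,(W+e^{-p})$. Hence $\log(W+e^{-p})$ changes by at most $eY\log_2(2\sigma_0)\,\tau/\sigma_0\le\eta/2$ on $[0,\tau]$. ∎

## 6. The main theorem

We now prove Theorem 2.1. Using Section 4 at a single accuracy would cost a power of the density at each increment. We avoid this loss by using a whole sequence of accuracies at once.

Let $T_0$ be large and put $\ell=\log T_0$. The symbol $o(1)$ refers to $T_0\to\infty$. Fix a small constant $\eta>0$, and set $\beta=\eta'/\log\ell$ for a still smaller constant $\eta'$. It is enough to bound
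$$M^*=\sup_{1\le T\le T_0}M(T)\,T^\beta$$
by a constant.

Choose $T\in[1,T_0]$ and a free function $\varphi$ so that $J=J(\varphi,T)$ satisfies $JT^\beta\ge M^*/(1+\eta)$. Then
$$M(T')\le(1+\eta)(T/T')^\beta J\qquad(1\le T'\le T).\tag{6.1}$$
We may assume $J\ge1/T_0$. After adding to the letters labels that $\varphi$ ignores, we may also assume that the involution has no fixed point and that $\mu(\omega)\le T^{-3}$.

Put
$$\varepsilon_k=\ell^{-2^k},\qquad B_k=(1+\eta)^{2^k}\qquad(k\ge0),$$
and let $K$ be the first index with $\varepsilon_K\le J^{1000}$. Note that $B_k=\varepsilon_k^{-o(1)}$ uniformly in $k$, and that $1/\varepsilon_K\le\ell J^{-2000}$. Let $C_3$ be a large absolute constant. If $T\le\varepsilon_K^{-C_3}$, then $JT^\beta$ is bounded and we are done. So we assume $T>\varepsilon_K^{-C_3}$ and seek a contradiction.

Let $L=T/30$ and $L_k=L\varepsilon_k^{C_1}$. Here $C_1$ is so large that Theorems 4.1 and 4.2 apply with accuracy $\varepsilon_k$ whenever $t\ge L$ and $\tau\le4L_k$.

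At level $k$, we shall apply Lemma 5.1 with $p=\ell^2$ and $\sigma_0=L_k/2$ to the frequencies of levels $0,\dots,k$, multiplied by $N$. Then $Z\le\varepsilon_k^{-C}$. With $L_k'=\varepsilon_k\sigma_0/Z$, we have $\lambda L_k'\ge T\varepsilon_k^{C_2}$ for an absolute constant $C_2$. A large $C_3$ meets all the size requirements of Sections 4 and 5. For a small $\eta'$, inequality (6.1) gives
$$M(L)\le(1+3\eta)J,\qquad M(\lambda L'_k)\le(1+\eta)B_kJ.\tag{6.2}$$
The quantity $e^{-p}$ is smaller than any fixed power of $\varepsilon_K$. Below, the constants implied by $O(\cdot)$ do not depend on $\eta$.

Set $\psi=(\varphi^\circ)^2$ and $g=\varphi\varphi^\circ$. Let $X_s\sim\Pi(s)$ grow by independent increments, and let $a_i$ be the average of $\psi(X_s)$ over $(i-1)L\le s\le iL$, for $1\le i\le30$. By Lemma 2.2 and (6.2),
$$\mathbb Ea_i\le(1+3\eta)J,\qquad\mathbb Ea_ia_j\le3J^2\qquad\text{for all }i,j.$$
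Since $\sum\mathbb Ea_i=30J$, every $\mathbb Ea_j$ is at least $(1-87\eta)J$, and $\sum_{i,j}\mathbb Ea_ia_j\ge900J^2$. At most $150$ pairs have $|i-j|\le1$ or $\min(i,j)=1$. So we can fix $i\ge2$ and $j\ge i+2$ with $\mathbb Ea_ia_j\ge J^2/2$.

We use Section 4 with
$$t=(i+1)L,\qquad s=s_*+u_0+\dots+u_K.$$
The summands are independent, with $s_*$ uniform on $[(i-\frac32)L,\,iL]$ and $u_k$ uniform on $[L_k,2L_k]$. Independently, let $D\sim\Pi(u)$, where $t+u$ is uniform on $[(j-1)L,\,jL]$. Write $x=y+d$. The density of $s$ on the $i$-th interval is $2/(3L)$. Averaging over the signs of $y$ therefore gives
$$\mathbb E\,g(y)\psi(x+D)\ge J^2/3.\tag{6.3}$$

**Claim 1.** *For each $k\le K$, there is a function $g_k(s,y)$ with $0\le g_k\le3B_kJ$ and $\|g-g_k\|_*\le J\varepsilon_k^{1/2}$.*

**Proof of Claim 1.** Fix $\Phi\in\mathcal D$. Write $y=y_*+y_0+\dots+y_K$ according to the summands of $s$. At level $k$, put $w=y_k+\dots+y_K$ and $b=y-w$, and draw frequencies from Theorem 4.2 with accuracy $\varepsilon_k$. The draws at different levels are conditionally independent.

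Let $\mathcal G_k$ be generated by the parts of $b$ and their parameters, the frequencies of levels at most $k$, and the values of these frequencies at $w$. These $\sigma$-fields increase with $k$. The functions $\Phi_k=\mathbb E[\Phi\mid\mathcal G_k]$ satisfy $\mathbb E|\Phi-\Phi_k|\le2\varepsilon_k$.

We show that every $\mathcal G_k$-measurable $\Psi$ with $0\le\Psi\le2$ satisfies
$$\mathbb Eg\Psi\le3B_kJ\,(\mathbb E\Psi+2\varepsilon_k)+O(e^{-p}).\tag{6.4}$$
Condition on the parts of $b$, their parameters and the frequencies, and on $u_{k+1},\dots,u_K$. For a nonnegative integrand, the integral over $u_k\in[L_k,2L_k]$ is at most the integral over $\sigma\in[L_k-L_k',2L_k]$ of the average over $u_k=\sigma+\tau$, $0\le\tau\le L'_k$.

Lemma 5.1 lets us replace the part of $w$ with parameter $\tau$ by neutral blocks. These blocks do not affect $\Psi$. By Lemma 2.2 and (6.2), the average of $g$ over them and over $\tau$ is at most $(1+\eta)B_kJ$. The values $\sigma\ge L_k$ give the term $\mathbb E\Psi$, and the others have weight at most $\varepsilon_k$. This proves (6.4).

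Now write
$$\Phi=\Phi_k+\sum_{l=k}^{K-1}(\Phi_{l+1}-\Phi_l)+(\Phi-\Phi_K).$$
Apply (6.4) at level $k$ to the positive part of $\Phi_k$, and at level $l+1$ to $|\Phi_{l+1}-\Phi_l|$. Use $g\le1$ for the last term. Since $B_{l+1}=\varepsilon_l^{-o(1)}$ and $\varepsilon_K\le J^{1000}$, we get
$$\langle g,\Phi\rangle\le3B_kJ\,\mathbb E\max(\Phi,0)+J\varepsilon_k^{1/2}.$$
Thus each $\Phi\in\mathcal D$ admits a function $g'$, with $0\le g'\le3B_kJ$, such that $\langle g-g',\Phi\rangle\le J\varepsilon_k^{1/2}$. The functions $g'$ in this range form a weakly compact convex set. The minimax theorem supplies one that serves all $\Phi$, and Claim 1 follows.

Next, split $x\sim\Pi(t)$ at random into independent parts, so that it has nested pieces $w_0\supset\dots\supset w_K$ with $w_k\sim\Pi(L_k)$. Given $x-w_k$, draw the frequencies of level $k$ from Theorem 4.1, applied to $g_k/(3B_kJ)$ with accuracy $\varepsilon_k$. Again the draws are conditionally independent.

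Let $P_k$ be the conditional expectation given the following data:

- $u$, $D$ and the parts of $x$ outside $w_k$;
- the frequencies of levels at most $k$;
- the support $[w_k]$ and the values of these frequencies at $w_k$.

The corresponding $\sigma$-fields increase with $k$, and all of them determine $S=[x]$.

**Claim 2.** *With probability $1-o(1)$, the support $S$ is good, in the sense that*
$$\|G_g\|_S\le4J\qquad\text{and}\qquad\|(1-P_k)G_g\|_S\le J\varepsilon_k^{1/500}\quad(0\le k\le K).$$

**Proof of Claim 2.** Put $g_{K+1}=g$. For $l\le K$, we have
$$|g_{l+1}-g_l|\le J\varepsilon_l^{-1/1000},\qquad\|g_{l+1}-g_l\|_*\le2J\varepsilon_l^{1/2}.$$
Apply Lemma 4.3 with $P=0$, and sum over $l\ge k$. This gives $\mathbb E_S\|G_{g-g_k}\|_S=O(J\varepsilon_k^{1/250})$. Theorem 4.1 and Lemma 4.3 give the same bound for $\mathbb E_S\|(1-P_k)G_{g_k}\|_S$. Also $\|G_{g_0}\|_S\le3B_0J$. Markov's inequality and a union bound prove Claim 2.

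**Claim 3.** *The functions $F_k=P_k\varphi(x+D)$ satisfy $\|F_k\|_2^2\le(1+O(\eta))B_kJ$.*

**Proof of Claim 3.** Take $\tau$ uniform on $[0,L'_k]$. Let $\mathbb E'$ denote the expectation when $w_k$ is replaced by $\Pi(L_k-\tau)+\Pi'(\lambda\tau)$, with the neutral blocks of Lemma 5.1. That lemma gives
$$\mathbb EF_k^2=\mathbb E\varphi F_k\le(1+\eta)\mathbb E'\varphi F_k+e^{-p},\qquad\mathbb E'F_k^2\le(1+\eta)\mathbb EF_k^2+e^{-p}.$$
Signing whole blocks does not change $F_k$. Hence
$$\mathbb E'\varphi F_k\le\big(\mathbb E'(\varphi^\flat)^2\ \mathbb E'F_k^2\big)^{1/2}.$$

The function $\varphi^\flat$ depends on $D$ and $\Pi(L_k-\tau)$ only through their union, whose parameter is $u+L_k-\tau$. Whatever the value of $\tau$, this parameter has density at most $1/L$ on one fixed interval of length $L+L'_k$. So Lemma 2.2 and (6.2) give
$$\mathbb E'(\varphi^\flat)^2\le(1+L_k'/L)(1+\eta)B_kJ.$$
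Combining these inequalities proves Claim 3.

It remains to count forbidden triples. On functions of $(x,u,D)$ that vanish outside the good supports, let $G$ apply $G_g$ in the variable $x$ and replace $D$ by $\bar D$. This operator is self-adjoint and obeys the bounds of Claim 2.

Put $F_{K+1}=\varphi(x+D)$, $\Delta_0=F_0$ and $\Delta_k=F_k-F_{k-1}$ for $1\le k\le K+1$. Let $h_k$ be $\mathbb E[\Delta_k\mid x,u,D]$ on good supports, and zero elsewhere. As $\varphi$ is free,
$$\sum_{k,l}\langle h_k,Gh_l\rangle=\mathbb E\,1_{\rm good}\,g(y)\,\varphi(y+d+D)\,\varphi(y+\bar d+\bar D)\le\mathbb P(d=\emptyset)\le e^{-L/2}.\tag{6.5}$$

Suppose $k\ge1$ and $l\le k$. Both $\|\Delta_k\|_2^2$ and $\|\Delta_l\|_2^2$ are at most $J\varepsilon_{k-1}^{-1/1000}$. For $k\le K$ this follows from Claim 3, and for $k=K+1$ from the choice of $K$. Since $P_{k-1}\Delta_k=0$, Claim 2 yields
$$|\langle h_k,Gh_l\rangle|=|\langle\Delta_k,(1-P_{k-1})Gh_l\rangle|\le J^2\varepsilon_{k-1}^{1/1000}.$$
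So all the terms of (6.5) other than $\langle h_0,Gh_0\rangle$ add up to $o(J^2)$.

For the remaining term, $\varphi^\circ(x+D)$ is a conditional expectation of $F_0$, with squared norm $\mathbb Ea_j\ge(1-87\eta)J$. Claim 3 then gives $\|F_0-\varphi^\circ\|_2^2=O(\eta J)$. As $\|G\|\le4J$, it follows that
$$\langle h_0,Gh_0\rangle\ge\mathbb E\,1_{\rm good}\,g(y)\psi(x+D)-O(\sqrt\eta\,J^2).$$

For every $x$, the mean of $\psi(x+D)$ is at most $2J$, by Lemma 2.2. By Claims 1 and 2,
$$\mathbb E\,1_{\rm bad}\,g(y)\le3B_0J\,\mathbb P(\text{bad})+J\varepsilon_0^{1/2}=o(J).$$
Thus the bad supports remove only $o(J^2)$ from (6.3). For a small $\eta$, the left-hand side of (6.5) is therefore at least $J^2/4$. This is impossible, because $T>\varepsilon_K^{-C_3}$.

Hence $M^*$ is bounded. Theorem 2.1 is proved, and with it Theorem 1.3. ∎

The factor $\log\log n$ in Theorem 1.3 comes from Lemma 5.1, which costs a power of $\log T$ even at constant accuracy.

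## 7. The rank of Moser's problem

For the lower bound in Theorem 1.4, we need to know that small sets of points are easy to colour, whatever the dimension.

**Lemma 7.1.** *Any set $X$ of $m$ points of $\{-1,0,1\}^n$ can be coloured with at most $\log_2(m+1)$ colours so that no collinear triple is monochromatic.*

**Proof.** A collinear triple has the form $y-d,\,y,\,y+d$, where $d\ne0$ is supported on the zeros of $y$. Take the points in increasing order of their number of zeros. Give $y$ the least positive integer $k$ such that no pair $y\pm d$ in $X$ has both members coloured $k$. Then no collinear triple is monochromatic.

Let $U(y)$ be the set of points of $X$ that agree with $y$ on its nonzero coordinates. If $y$ has colour $k>1$, then some pair $y\pm d$ has colour $k-1$. The sets $U(y+d)$ and $U(y-d)$ are disjoint subsets of $U(y)\setminus\{y\}$. By induction, $|U(y)|\ge2^k-1$. ∎

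**Proof of Theorem 1.4.** We follow a constant vector through the rounds, as Chvátal, Cook and Hartmann do in [7]. Fix an integer $m\ge2$ and put
$$t_r=\frac1{\log_2(m+1)}-\frac rm.$$
We show that, as long as $t_r\ge0$, every vector with entries in $[0,t_r]$ survives $r$ rounds. This holds for $r=0$, since $t_0\le\frac23$.

Let $\sum a_vx_v\le b$ be produced in round $r+1$, and let $a^+$ be the sum of its positive coefficients. We must check that $t_{r+1}a^+\le b$.

*Case 1.* $a^+\le m$. At most $m$ coefficients are positive. By Lemma 7.1, the corresponding points contain a set with no collinear triple and with weight at least $t_0a^+$. The inequality holds for its characteristic vector, so $b\ge t_0a^+$.

*Case 2.* $a^+>m$. The induction hypothesis gives $b\ge\lfloor t_ra^+\rfloor>t_ra^+-1\ge t_{r+1}a^+$.

Thus $z(r,n)\ge3^nt_r$ for every $n$. Taking $m=\lceil r(\log_2r)^2\rceil$ gives the lower bound.

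For the upper bound, consider the cube of dimension $k$, which has $m=3^k$ variables. The branch-and-bound argument of [6, Section 4] lowers the right-hand side of an inequality $\sum x_v\le b$ by one in at most $m+2$ rounds, provided that $b>f(k)$. Starting from $b=m$, we reach $f(k)$ within $3\cdot9^k$ rounds. Choose the largest $k$ with $3\cdot9^k\le r$. Then $z(r)\le3^{-k}f(k)$, and Theorem 1.3 applies. ∎

**Proof of Corollary 1.5.** If $r$ is the rank in dimension $n$, then $z(r)\le3^{-n}f(n)\le n^{-c/\log\log n}$. The lower bound in Theorem 1.4 gives $\log_2r\ge(1-o(1))\,n^{c/\log\log n}$. ∎

In terms of a prescribed small density $\delta$, Theorem 1.4 says that the number of rounds needed to certify it lies between $2^{(1-o(1))/\delta}$ and $\exp\big(\delta^{-C\log\log(1/\delta)}\big)$.
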